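# Low-rank Tensor Estimation via Rank-1 Projections: No Spurious Local Minima and Global Convergence of Gauss-Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $p\times\cdots\times p$ tensor of order $d\ge3$ and Tucker rank at most $r$ from $n$ Gaussian rank-1 projections. We prove that least squares needs no initialization in this model. The ranks are over-specified to $\mathrm{poly}(r,\log n)$, and a few high-leverage samples are smoothly trimmed. Then $n=p\cdot\mathrm{poly}(r,\log p)$ noiseless measurements force every second-order critical point to recover the tensor exactly, whatever its condition number. With noise and a fixed signal-to-noise ratio, every such point has error $\sigma\sqrt{p/n}$ up to factors of the same kind. It follows that a damped Riemannian Gauss-Newton method succeeds from almost every starting point, and that a trust-region variant converges linearly from every starting point. The cause is overfitting, which creates negative curvature where the population risk is flat. The Gaussian ensemble behaves differently: we show that it has spurious local minima for sample sizes up to nearly $p^{d-1}$.

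## 1 Introduction

Low-rank matrices can be estimated by local search from an arbitrary starting point, because the least squares objective has no spurious second-order critical points (Bhojanapalli et al., 2016; Ge et al., 2016). For tensors, the theory rests on two-stage procedures, in which a spectral estimate is refined by a local method. We ask whether the first stage can be dropped in the model

$$
y_i=\langle \mathcal A_i,\mathcal X^*\rangle+\sigma\varepsilon_i,\qquad \mathcal A_i=a_{i1}\circ\cdots\circ a_{id},\qquad i=1,\dots,n. \tag{1}
$$

Here $a_{ik}\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,1)$ are independent, and $\mathcal X^*\ne0$ has Tucker rank at most $(r,\dots,r)$. Unequal dimensions reduce to this case by padding $\mathcal X^*$ with zeros and simulating the extra coordinates.

Luo and Zhang (2023) proved local quadratic convergence of Riemannian Gauss-Newton (RGN) under the tensor restricted isometry property (TRIP). In their experiments, RGN also worked for (1), even from a random start. They left open both a theory without TRIP and a theory for random initialization. There are two obstacles.

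- **TRIP fails.** The unit rank-1 tensor $\mathcal T=\mathcal A_1/\|\mathcal A_1\|$ has $n^{-1}\sum_i\langle\mathcal A_i,\mathcal T\rangle^2\gtrsim p^d/n$.
- **The population risk has spurious second-order critical points.** Its gradient and Hessian vanish when the fitted subspaces are orthogonal to the true ones. Comparing the empirical risk with its mean therefore cannot give a strict saddle property.

### 1.1 Our Contributions

We show that the empirical risk in model (1) has a better landscape than its mean. For an over-specified and lightly trimmed least squares objective, every approximate second-order critical point is an accurate estimate of $\mathcal X^*$ (Theorem 1). The result covers every order $d\ge3$, requires a sample size nearly linear in $p$, and involves no condition number and no sample splitting. To our knowledge, it is the first global strict saddle theorem for least squares over tensors of order three or more from compressive measurements.

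Next, we deduce global convergence of two Gauss-Newton methods (Theorem 2). Finally, we show that the design is responsible. When the $\mathcal A_i$ have i.i.d. Gaussian entries, TRIP holds, yet spurious local minima persist until $n$ is nearly $p^{d-1}$ (Theorem 3). Table 1 gives a comparison.

| Work | Design | Sample size | Guarantee |
|---|---|---|---|
| Bhojanapalli et al. (2016) | Gaussian, $d=2$ | $p$ | no spurious second-order point |
| Frandsen and Ge (2022) | all entries, $d=3$ | $p^3$ | no spurious local minimum, but high-order saddles |
| Luo and Zhang (2023) | Gaussian | $p^{d/2}$ | local, after a spectral start |
| Chen and Meka (2020) | includes (1), $\sigma=0$ | $p$ | local, after filtered PCA |
| Theorem 1 | rank-1, $d\ge3$ | $p$ | no spurious second-order point |
| Theorem 3 | Gaussian, $d\ge3$ | up to $p^{d-1}$ | a spurious local minimum exists |

*Table 1: Sample sizes for fixed rank and conditioning, up to logarithmic factors.*

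### 1.2 Related Literature

First, guarantees for RGN have been extended to over-specified ranks (Luo and Zhang, 2024) and sharpened for matrices (Wu et al., 2026; Cai et al., 2026). All of these use a constructed initial point. Rank-1 projections of tensors were studied by Hao et al. (2020). Suryanarayanan and Rebrova (2025) showed that trimming repairs the failure of TRIP, and they analyzed hard thresholding under an assumption on the truncation step. We take the idea of trimming from this work and from Chen and Candès (2017).

Second, the tensor landscape result of Frandsen and Ge (2022) concerns a fully observed tensor. For tensor PCA, Ben Arous et al. (2019) showed that the expected number of uninformative local optima is exponentially large, and Ben Arous et al. (2020) found free energy barriers.

Finally, (1) is a Gaussian multi-index model. Spectral methods applied to transformed responses learn such models from nearly linearly many samples when the link function is fixed (Chen and Meka, 2020; Damian et al., 2025). Our contribution is thus the landscape, rather than the existence of some efficient estimator at this sample size. The moment identity (15) that we use is of the type behind principal Hessian directions (Li, 1992). Reusing samples is known to help gradient methods (Dandi et al., 2024; Lee et al., 2024). For full-batch training, Kovačević et al. (2026) treat information exponent two, and Montanari and Wang (2026) find informative Hessian outliers after a bounded number of steps. Those results follow particular trajectories. Ours concerns all critical points, in a model with information exponent $d$.

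### 1.3 Organization of the Paper

Section 2 defines the objective and the algorithms, and Section 3 states their guarantees. Section 4 compares the two designs. Section 5 discusses cost, and Section 6 concludes. All proofs are in Appendices A and B.

### 1.4 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The mode-$k$ product is $\times_k$, and $\mathscr A\mathcal T=(\langle\mathcal A_i,\mathcal T\rangle)_{i\le n}$. The projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$.

Let $S_k$ be the column space of the mode-$k$ matricization of $\mathcal X^*$, and put $P_k=P_{S_k}$. Let $\underline\lambda$ be the smallest nonzero singular value among these matricizations. Put $\delta=\sqrt{p/n}$. The constants $C,c$, and those in $\lesssim$ and $O(\cdot)$, depend only on $d$ and on the fixed cutoff $\chi$ below.

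## 2 Algorithm

### 2.1 The Objective and Its Geometry

Fix an integer

$$
\Lambda\ge\max\{2,\ \log n,\ r(1+\sigma^2/\underline\lambda^2)\},\qquad\text{and set}\qquad R=\Lambda^{20},\quad R'=\Lambda^{30d}.
$$

Let $\mathbb G$ be the product of Grassmannians whose points are tuples $U=(U_1,\dots,U_{d-1})$ of subspaces of $\mathbb R^p$, with $\dim U_k=R$ for $k\le d-2$ and $\dim U_{d-1}=R'$. The linear spaces

$$
\mathbb X_U=U_1\otimes\cdots\otimes U_{d-1}\otimes\mathbb R^p
$$

sweep out the tensors of Tucker rank at most $(R,\dots,R,R',R^{d-2}R')$.

Fix a $C^3$ piecewise polynomial $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$
\chi_i(U)=\prod_{k<d}\chi\big(\|P_{U_k}a_{ik}\|^2/R'^2\big),\qquad w_i=\chi_i^2,
$$

$$
F(U,\mathcal X)=\frac1{2n}\sum_{i=1}^n w_i(U)\big(y_i-\langle\mathcal A_i,\mathcal X\rangle\big)^2,\qquad f(U)=\min_{\mathcal X\in\mathbb X_U}F(U,\mathcal X). \tag{2}
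$$

We denote the minimizer by $\mathcal X_U$. Eliminating it is the variable projection of Golub and Pereyra (1973). The trimming is light: with high probability, every $U$ has fewer than $p$ weights different from one, and a $U$ chosen independently of the data has none.

A tangent vector at $U$ is a tuple $\xi$ of $p\times p$ matrices with $\xi_k=P_{U_k}^\perp\xi_kP_{U_k}$. Its geodesic is $\mathrm{Exp}_U(t\xi)=(e^{t(\xi_k-\xi_k^\top)}U_k)_{k<d}$. We write $f'(\xi)$ and $f''(\xi)$ for the derivatives of $f$ along this geodesic at $t=0$, and set

$$
\|\xi\|_U^2=\sum_{k<d}\|\mathcal X_U\times_k\xi_k\|^2+f(U)\|\xi\|^2 .
$$

### 2.2 Riemannian Gauss-Newton

Write $f=\frac12\|\varphi\|^2$, where $\varphi_i(U)=n^{-1/2}\chi_i(U)(y_i-\langle\mathcal A_i,\mathcal X_U\rangle)$. Let $J$ be the differential of $\varphi$. Both algorithms update $U^{t+1}=\mathrm{Exp}_{U^t}(\xi^t)$, with $\varphi$, $J$ and $f$ evaluated at $U^t$.

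**Algorithm 1 (Damped RGN).** Given $\mu>0$, let $\xi^t$ minimize $\|\varphi+J\xi\|^2+\mu\|\xi\|^2$.

**Algorithm 2 (Trust Region in the Gauss-Newton Metric).** Given $\theta>0$, let $\xi^t$ minimize $f'(\xi)+\frac12f''(\xi)$ subject to $\|J\xi\|^2+f\|\xi\|^2\le\theta^4f$. If the minimum is at least $-\theta^5f$, stop and keep $U^t$ from then on.

## 3 Theoretical Analysis

### 3.1 The Landscape

**Definition 1 (Near-critical Point).** A point $U$ is *near-critical* if, for every tangent vector $\xi$,

$$
|f'(\xi)|\le\delta^2\sqrt{f(U)}\,\|\xi\|_U\qquad\text{and}\qquad f''(\xi)\ge-\delta^2\|\xi\|_U^2 .
$$

Every second-order critical point, and hence every local minimizer, is near-critical.

**Theorem 1 (No Spurious Second-order Critical Points).** *For each $d\ge3$ there are constants $C_0,C$ with the following property. Suppose*

$$
p\ge\Lambda^{C_0}\qquad\text{and}\qquad n\ge p\,\Lambda^{C_0}. \tag{3}
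$$

*Then, with probability at least $1-n^{-10}$, $\mathcal X_U$ is unique for all $U$, $f$ is $C^3$, and every near-critical $U\in\mathbb G$ satisfies*

$$
\|\mathcal X_U-\mathcal X^*\|\le\Lambda^{C}\sigma\sqrt{p/n}. \tag{4}
$$

*In particular, if $\sigma=0$, every second-order critical point has $\mathcal X_U=\mathcal X^*$.*

**Remark 1 (Why Overfitting Helps).** Take $d=3$, and let $\Delta$ be the part of the signal that has not been fitted. A unit direction $x\in U_1$ lowers the loss by fitting the residual as if it were noise. The gain is approximately proportional to

$$
\mathbb E\big[(\text{residual})^2\langle a_1,x\rangle^2\big]=\|\Delta\|^2+\sigma^2+2\|\Delta\times_1x^\top\|^2 .
$$

A missing signal direction therefore overfits better than a useless one, and exchanging the two gives negative curvature.

The difficulty is that the other subspace $U_2$ depends on the data, and some choices of $U_2$ cancel this advantage. We show that near-criticality confines $U_2$ to the edge of the spectrum of a Wishart matrix, where it has too little freedom to do so.

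**Remark 2 (Ordinary Least Squares).** If $\max_{i,k}\|P_{U_k}a_{ik}\|<R'$, then $f$ equals the untrimmed objective near $U$. So (4) holds at every second-order critical point of ordinary least squares that is incoherent in this sense.

### 3.2 Main Convergence Results

**Theorem 2 (Global Convergence).** *On the event of Theorem 1, the following hold.*

1. *For every sufficiently large $\mu$ and almost every $U^0\in\mathbb G$, Algorithm 1 converges to a point satisfying (4).*
2. *Let $\theta=n^{-C_1}$ for a sufficiently large constant $C_1$. For every $U^0\in\mathbb G$ and $t\ge0$, Algorithm 2 satisfies*

$$
\|\mathcal X_{U^t}-\mathcal X^*\|^2\le C\,(1-\theta^5/2)^t\,\frac{\|y\|^2}{n}+\Lambda^{C}\frac{\sigma^2p}{n}.
$$

Part 1 applies almost surely to a uniformly random start. The rate in part 2 does not depend on the condition number. Truncating the output to the true rank by HOSVD increases the error by a factor of at most $\sqrt d+1$ (Luo and Zhang, 2023, Proposition 2).

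## 4 Implications in Statistics and Machine Learning

### 4.1 Tensor Estimation via Rank-1 Projections

Suppose $r$ and $\sigma/\underline\lambda$ are bounded. We may then take $\Lambda\asymp\log n$, and $n=p\,\mathrm{polylog}(p)$ samples suffice. The parameter has order $p$ degrees of freedom, so this sample size is optimal up to logarithmic factors, and (4) is the parametric rate up to such factors.

### 4.2 Tensor Regression with the Gaussian Ensemble

For the Gaussian ensemble, there is low-degree evidence that efficient algorithms need about $p^{d/2}$ samples (Luo and Zhang, 2024). The next result is unconditional and shows that local minima survive well beyond that point.

**Theorem 3 (Spurious Minima under the Gaussian Ensemble).** *Let the $\mathcal A_i$ have i.i.d. $N(0,1)$ entries, let $\sigma=0$, and let $\mathcal X^*$ have rank one and norm one. Define $f$ by (2) with all $w_i=1$ and any dimensions $1\le\dim U_k\le R'$. For $C_0$ large enough, if (3) holds and $n\le p^{d-1}/\Lambda^{C_0}$, then with probability at least $1-1/\Lambda$ the function $f$ has a local minimizer with*

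$$
\|\mathcal X_U\|\le\Lambda^C\sqrt{p/n}\le 1/2 .
$$

Thus, for $p\Lambda^{C_0}\le n\le p^{d-1}/\Lambda^{C_0}$, the design that satisfies TRIP has a spurious local minimum, and the design that violates it has none.

## 5 Computational Complexity

Evaluating $f$ requires a linear least squares solve with $R^{d-2}R'p$ unknowns, which costs $np^2\Lambda^{O(1)}$ operations. No array of size $p^d$ is formed. A step of either algorithm solves a linear system or a trust-region subproblem in dimension $p\Lambda^{O(1)}$. When $\sigma=0$, Algorithm 2 reaches relative error $\epsilon$ in $n^{O(1)}\log(2/\epsilon)$ steps.

## 6 Conclusion and Discussions

We have shown that least squares with rank-1 projections has a globally benign landscape at a nearly linear sample size, for tensors of every order.

Several questions remain. The exponents of $\Lambda$ are large and have not been optimized, so the theorems are asymptotic statements and do not give practical tuning rules. We do not know whether trimming can be removed, or how little over-specification suffices. In particular, our results do not cover undamped RGN run at the true rank.

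## Appendix A. Proofs

We write $\tilde O(b)$ for a quantity bounded in absolute value by $\Lambda^Cb$. The constant $C_0$ is chosen last, and no other constant depends on it. By (3), $\Lambda\ge\log n\ge C_0$. Hence $\Lambda$ exceeds every other constant, and $\tilde O(\delta^{1/2})$ and $\tilde O(p^{-1/2})$ are smaller than any negative power of $\Lambda$ that we use.

Put $a_{i0}=\varepsilon_i$, and let $\mathrm{cl}(\cdot)$ denote clipping to $[-\Lambda,\Lambda]$. Expectations involving $a_0,\dots,a_d$ without a sample index are over a fresh sample, with everything else fixed. The following lemma is proved in Appendix B.

**Lemma 1 (Regularity of the Design).** *With probability at least $1-n^{-11}$, the following hold for all vectors $x,x_j$ of norm at most one and all index sets $I$ with $|I|\le p$.*

1. *For all $i$ and $k\ge1$, $\|a_{ik}\|^2\le2p$, $\|P_ka_{ik}\|\le\Lambda$ and $|\varepsilon_i|\le\Lambda$.*
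2. *For all $k$, $\sum_{i\in I}\langle a_{ik},x\rangle^2\le16p\Lambda$.*
3. *For $m\le4d$ and $k_1,\dots,k_m\in\{0,\dots,d\}$,*
$$
\Big|\frac1n\sum_i\prod_{j\le m}\mathrm{cl}\langle a_{ik_j},x_j\rangle-\mathbb E\prod_{j\le m}\langle a_{k_j},x_j\rangle\Big|\lesssim\Lambda^{m+1}\delta .
$$
4. *If $t\in\mathbb R$ and the first $d-1$ Tucker ranks of $\mathcal T$ are at most $2R'$, then $n^{-1}\sum_{i\notin I}(\langle\mathcal A_i,\mathcal T\rangle+t\varepsilon_i)^2\gtrsim\|\mathcal T\|^2+t^2$.*

For Theorems 1 and 2, we work on the events of Lemmas 1 and 6. Fix $U\in\mathbb G$.

**Trimmed samples.** By Lemma 1(2), for any $\|x\|\le1$ at most $16p/\Lambda$ indices have $|\langle a_{ik},x\rangle|>\Lambda$. Summing Lemma 1(2) over a basis of $U_k$ shows similarly that

$$
I_U=\{i:\max_{k<d}\|P_{U_k}a_{ik}\|>R'\}
$$

has size $O(p\Lambda/R')$. Call $i$ *retained* if $\max_k\|P_{U_k}a_{ik}\|^2\le2R'^2$, and let $I^\circ$ be the set of retained indices in $I_U$. Only retained indices have $w_i\ne0$. Only for $i\in I^\circ$ can the first two derivatives of $w_i$ at $U$ be nonzero.

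**Flat vectors.** Call a vector $x$ in mode $k$ *flat* if $\|x\|\le1$ and $|\langle a_{ik},x\rangle|\le\Lambda^2R'$ for all retained $i$. Unit vectors of $S_k$ are flat, as is the scalar $1$ in mode $0$. If $u\in U_k$ is a unit vector, then $u$, $P_ku$ and $P_k^\perp u$ are flat.

If all but at most two of $x_1,\dots,x_m$ are flat, then

$$
\Big|\frac1n\sum_iw_i\prod_{j\le m}\langle a_{ik_j},x_j\rangle-\mathbb E\prod_{j\le m}\langle a_{k_j},x_j\rangle\Big|\le\Lambda^{m+2}\delta . \tag{5}
$$

Indeed, this sum differs from the clipped sum in at most $p$ terms. By Cauchy–Schwarz and Lemma 1(2), those terms contribute $\tilde O(p/n)$.

**Atoms.** An *atom* is a product $x_1\circ\cdots\circ x_d$ of vectors of norm at most one, with at most one factor that is not flat. Let $\|\mathcal T\|_*$ be the infimum of $\sum_j|c_j|$ over all expansions of $\mathcal T$ in atoms with coefficients $c_j$. Expanding in product bases gives $\|\mathcal T\|_*=\tilde O(\|\mathcal T\|)$ on $\mathbb X_U$ and on $S_1\otimes\cdots\otimes S_d$. The same holds on $\mathbb X_U$ with one $U_k$ replaced by the span of a flat unit vector.

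Put $\langle g,h\rangle_w=n^{-1}\sum_iw_ig_ih_i$. By (5) and Lemma 1(2),

$$
\langle\mathscr A\mathcal T+t\varepsilon,\mathscr A\mathcal T'+t'\varepsilon\rangle_w=\langle\mathcal T,\mathcal T'\rangle+tt'+\tilde O(\delta)(\|\mathcal T\|_*+|t|)(\|\mathcal T'\|_*+|t'|), \tag{6}
$$

$$
n^{-1}\sum_{i\in I^\circ}\langle\mathcal A_i,\mathcal T\rangle^2=\tilde O(\delta^2)\|\mathcal T\|_*^2 . \tag{7}
$$

By (6), the weighted Gram operator on $\mathbb X_U$ is at least $I/2$ for every $U$. Hence $\mathcal X_U$ is unique, and $\varphi$ and $f$ are $C^3$.

### A.1 Proof of Theorem 1

Let $U$ be near-critical and write $\mathcal X=\mathcal X_U$. Define

$$
\mathcal X_0=\mathcal X\times_{k=1}^dP_k,\qquad \mathcal H=\mathcal X-\mathcal X_0,\qquad \Delta=\mathcal X^*-\mathcal X_0,
$$

and put $\eta=\|\mathcal H\|$ and $\nu^2=\|\Delta\|^2+\sigma^2$. Then $\|\mathcal X-\mathcal X^*\|^2=\|\Delta\|^2+\eta^2$.

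The residual is $\rho=y-\mathscr A\mathcal X=\rho^0-\mathscr A\mathcal H$, where $\rho^0=\mathscr A\Delta+\sigma\varepsilon$. Lemma 1(1) gives $|\rho_i^0|\le2\Lambda^d\nu$. The normal equations state that $\langle\rho,\mathscr A\mathcal T\rangle_w=0$ for $\mathcal T\in\mathbb X_U$.

We use the following comparison twice. If $\mathcal X(t)\in\mathbb X_{U(t)}$ is a smooth curve through $(U,\mathcal X)$, then $F(U(t),\mathcal X(t))\ge f(U(t))$, with equality at $t=0$. So at $t=0$ the first derivatives agree, and the second derivative of $F$ is at least that of $f$.

#### A.1.1 Key Lemmas

The first lemma shows that the fit lies almost inside the signal subspaces.

**Lemma 2 (Off-signal Part).** *We have $\eta=\tilde O(\delta)\nu$, $f(U)\le2\nu^2$, and $z:=n^{-1}\sum_{i\in I^\circ}\rho_i^2\le\Lambda^{-10}\delta^2\nu^2$.*

**Proof.** For nonempty $B\subseteq\{1,\dots,d\}$, let $\mathcal X_B=\mathcal X\times_{k\in B}P_k^\perp\times_{k\notin B}P_k$. We claim that $\|\mathcal X_B\|_*=\tilde O(\eta)$.

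If $d\in B$, expand $\mathcal X\times_dP_d^\perp$ in bases of $U_1,\dots,U_{d-1}$. Otherwise pick $k\in B$, and expand $\mathcal X\times_kP_k^\perp\times_dP_d$ in bases of $S_d$ and of the $U_j$ with $j\ne k$. In both cases the expanded tensor has norm at most $\eta$, and only one mode is unrestricted. The remaining projections send the basis vectors to flat vectors, which proves the claim.

Since $\mathcal H=\sum_B\mathcal X_B$, (6), (7) and the bound on $|I_U|$ give

$$
f(U)\le\nu^2+\eta^2,\qquad z\le\Lambda^{-20}\delta^2\nu^2+\tilde O(\delta^2)\eta^2. \tag{8}
$$

Let $\mathcal D_k=\mathcal X\times_kP_k^\perp$. For $k<d$, consider the curve $U_k(t)=(I+tP_k^\perp)U_k$, $\mathcal X(t)=\mathcal X+t\mathcal D_k$. Its velocity is

$$
\xi_k=P_{U_k}^\perp P_k^\perp P_{U_k}=-P_{U_k}^\perp P_kP_{U_k},
$$

so $\|\xi\|_U^2\le\eta^2+rf(U)$. For retained $i$, the derivative of $\|P_{U_k(t)}a_{ik}\|^2$ is $2a_{ik}^\top\xi_ka_{ik}=O(R'^2)$, so $|\dot w_i|\lesssim1$. Thus $f'(\xi)=-\langle\rho,\mathscr A\mathcal D_k\rangle_w+O(z)$. Near-criticality and (8) give

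$$
\langle\rho,\mathscr A\mathcal D_k\rangle_w=\tilde O(\delta^2)(\nu^2+\eta^2).
$$

For $k=d$, the left side vanishes by the normal equations.

The tensor $\mathcal D=\sum_k\mathcal D_k=\sum_B|B|\mathcal X_B$ satisfies $\langle\Delta,\mathcal D\rangle=0$ and $\langle\mathcal H,\mathcal D\rangle\ge\eta^2$. Summing over $k$ and using (6), we obtain

$$
\eta^2\le\tilde O(\delta)(\nu+\eta)\eta+\tilde O(\delta^2)(\nu^2+\eta^2).
$$

Hence $\eta=\tilde O(\delta)\nu$, and (8) gives the other two bounds. ∎

If $\nu=0$, then $\mathcal X=\mathcal X^*$ and there is nothing more to prove. Otherwise, divide $\mathcal X^*$, $\sigma$ and $y$ by $\nu$. The hypotheses and the events are invariant under this scaling, so **we assume $\nu=1$**.

Define

$$
\mathcal Y=\mathcal X_0+\frac1n\sum_iw_i\rho_i^0\mathcal A_i,\qquad \mathcal E=\mathcal Y-\mathcal X^* .
$$

Expand $\Delta$ in bases of the $S_k$ and apply (5). For unit vectors $x_1,\dots,x_d$, at most two of which are not flat, this gives

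$$
|\langle\mathcal E,x_1\circ\cdots\circ x_d\rangle|\le\Lambda^{4d}\delta. \tag{9}
$$

For a fixed mode $k<d$, write $\mathcal T[x]=\mathcal T\times_kx^\top\times_{j\ne k,\,j<d}P_{U_j}$ for the slice of $\mathcal T$ in direction $x$. The next lemma uses the exchange direction familiar from matrix factorization.

**Lemma 3 (Exchange Inequality).** *Let $k<d$, let $u\in U_k$ be a unit vector, and let $e\perp U_k$ be a flat unit vector. Then*

$$
\|\mathcal Y[u]\|^2\ge(1-\tilde O(\delta))\|\mathcal Y[e]\|^2-C\delta^2 .
$$

**Proof.** Let $\mathcal Y'=\mathcal X+n^{-1}\sum_iw_i\rho_i\mathcal A_i$, and put $m=\mathcal Y'[u]$ and $g=\mathcal Y'[e]$. The normal equations give $m=\mathcal X[u]$, and clearly $\mathcal X[e]=0$.

The geodesic with $\xi_k=eu^\top$ moves $u$ to $u(t)=u\cos t+e\sin t$, and $\|\xi\|_U^2\le\|m\|^2+2$. With $\otimes$ inserting a vector in mode $k$, take

$$
\mathcal X(t)=\mathcal X-u\otimes m+u(t)\otimes(m+tg).
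$$

At $t=0$ we have $\dot{\mathcal X}=e\otimes m+u\otimes g$ and $\ddot{\mathcal X}=-u\otimes m+2e\otimes g$. Flatness of $e$ gives $|\dot w_i|\lesssim\Lambda^2$ and $|\ddot w_i|\lesssim\Lambda^4$. Differentiating twice,

$$
\ddot F=\|\mathscr A\dot{\mathcal X}\|_w^2-\langle\rho,\mathscr A\ddot{\mathcal X}\rangle_w-\frac2n\sum_i\dot w_i\rho_i\langle\mathcal A_i,\dot{\mathcal X}\rangle+\frac1{2n}\sum_i\ddot w_i\rho_i^2 .
$$

By (6), the first term is $(1+\tilde O(\delta))(\|m\|^2+\|g\|^2)$. The second term equals $-2\|g\|^2$. By (7) and Lemma 2, the last two terms total at most $\delta^2+\tilde O(\delta^2)\|\dot{\mathcal X}\|^2$. Since $\ddot F\ge-\delta^2(\|m\|^2+2)$, we get

$$
\|m\|^2\ge(1-\tilde O(\delta))\|g\|^2-C\delta^2 .
$$

For every atom $\mathcal T$, (6) and Lemma 2 give

$$
\langle\mathcal Y'-\mathcal Y,\mathcal T\rangle=\langle\mathcal H,\mathcal T\rangle-\langle\mathscr A\mathcal H,\mathscr A\mathcal T\rangle_w=\tilde O(\delta^2).
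$$

So $m$ and $g$ are within $\tilde O(\delta^2)$ of $\mathcal Y[u]$ and $\mathcal Y[e]$. The lemma follows from $\|a+b\|^2\ge(1-\delta)\|a\|^2-\|b\|^2/\delta$. ∎

For a product $\zeta=x_1\circ\cdots\circ x_{d-2}$ of unit vectors, define

$$
Z(\zeta)=\delta^{-1}\,\mathcal Y\times_{k=1}^{d-2}x_k^\top\in\mathbb R^{p\times p},\qquad
\gamma(\zeta)=\mathbb E\Big[(\rho^0)^2\prod_{k\le d-2}\langle a_k,x_k\rangle^2\Big].
$$

Inside the expectation, $\rho^0=\langle\Delta,a_1\circ\cdots\circ a_d\rangle+\sigma a_0$. Gaussian hypercontractivity gives $\gamma(\zeta)\lesssim1$. The next lemma says that $U_{d-1}$ sees each $Z(\zeta)$ as an independent subspace would.

**Lemma 4 (Slice Norms).** *If $\zeta_0$ is a product of flat unit vectors, then*

$$
\|P_{U_{d-1}}Z(\zeta_0)\|^2\ge R'\big(\gamma(\zeta_0)-C\Lambda^{-2}\big). \tag{10}
$$

*If, in addition, some factor of $\zeta_0$ is orthogonal to the corresponding $S_k$, then*

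$$
\|P_{U_{d-1}}Z(\zeta_0)\|^2\le R'\big(\gamma(\zeta_0)+C\Lambda^{-2}\big). \tag{11}
$$

**Proof.** For each $k\le d-2$, choose an orthonormal basis of $U_k$ whose first $R-r$ vectors are orthogonal to $S_k$. Let $\zeta_1,\dots,\zeta_N$ be the $N=R^{d-2}$ products of basis vectors, and put $Z_l=Z(\zeta_l)$ for $0\le l\le N$. Apply Lemma 6 with this parameter, and use its notation.

The block of $Z_l$ on $V\times V'$ is

$$
(np)^{-1/2}\sum_iw_i\rho_i^0\prod_{k\le d-2}\langle a_{ik},x_{lk}\rangle\,b_ic_i^\top .
$$

It differs from $\bar Z_l$ in at most $p$ terms, whose scalar coefficients are $\tilde O(1)$. By Lemma 1(2), the difference has operator norm $\tilde O(\delta)$.

Shrink $W$ and $W_0$ by imposing the $(N+1)r$ linear conditions $Z_l^\top v\in V'$ for $0\le l\le N$. Then $W$ still has codimension $O(NR\Lambda)$ in $\mathbb R^p$, and

$$
\|Z_l^\top v-\bar Z_l^\top v\|=\tilde O(\delta)\qquad\text{for all unit }v\in W. \tag{12}
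$$

The space $W_0\cap U_{d-1}^\perp$ has dimension at least $p/\Lambda^{20}$. Since $\|a_{i,d-1}\|^2\le2p$, a uniformly random unit vector $e$ in it satisfies $\max_i|\langle a_{i,d-1},e\rangle|\le\Lambda^{11}$ with positive probability. Fix such an $e$, which is flat.

In mode $d-1$ we have $\|\mathcal Y[x]\|^2=\delta^2\sum_{l\ge1}\|Z_l^\top x\|^2$. Since $q\lesssim N$, Lemma 6(a) and (12) give $\|\mathcal Y[e]\|^2\ge\delta^2(q-C)$. Lemma 3 then gives

$$
\sum_{l\ge1}\|Z_l^\top v\|^2\ge q-C\qquad\text{for all unit }v\in U_{d-1}. \tag{13}
$$

By (12), (13) and Lemma 6(b), every unit $v\in U_{d-1}\cap W$ has $\|Z_0^\top v\|^2=\gamma(\zeta_0)+O(\Lambda^{-2})$. This intersection has codimension $O(NR\Lambda)$ in $U_{d-1}$, which proves (10).

Under the extra hypothesis, $\mathcal X^*$ contributes nothing to $Z_0$, so $\|Z_0\|_{\rm op}\le\Lambda^{4d}$ by (9). The remaining directions of $U_{d-1}$ then contribute $O(NR\Lambda^{8d+1})=O(\Lambda^{28d-19})\le R'\Lambda^{-2}$. This proves (11). ∎

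#### A.1.2 Proof of Theorem 1

**Step 1: reduction to flat directions.** Fix $k<d$. Choose an orthonormal basis $x_1,x_2,\dots$ of $S_k$ such that the vectors $P_{U_k}^\perp x_j=s_je_j$ are orthogonal, where $s_j\ge0$ and $\|e_j\|=1$. If $s_j\ge1/\Lambda$, then $e_j$ is flat, because $|\langle a_{ik},e_j\rangle|\le\Lambda(\Lambda+\sqrt2R')$ for retained $i$.

Let $\mathcal T$ be a tensor whose mode-$k$ column space lies in $S_k$. For $s_j>0$ we have $\mathcal T\times_ke_j^\top=s_j\,\mathcal T\times_kx_j^\top$. Therefore

$$
\|\mathcal T\times_kP_{U_k}^\perp\|^2\le\sum_{j:\,s_j\ge1/\Lambda}\|\mathcal T\times_ke_j^\top\|^2+\Lambda^{-2}\|\mathcal T\|^2. \tag{14}
$$

In Steps 2 and 3, $e$ is one of these flat vectors and $u$ is a unit vector in $U_k\cap S_k^\perp$.

**Step 2: the overfitting comparison.** If $h$ is affine in a standard Gaussian vector $a$ and $x$ is a unit vector, then

$$
\mathbb E[h^2\langle a,x\rangle^2]=\mathbb Eh^2+2\,\mathbb E(\partial_xh)^2. \tag{15}
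$$

Let $k\le d-2$. Let $\zeta'$ run over the $R^{d-3}$ products of basis vectors of the $U_j$ with $j\le d-2$ and $j\ne k$. For $d=3$, this is a single empty product.

Apply (15) in mode $k$, noting that $\partial_u\rho^0=0$. Then apply it in each mode of $\zeta'$ and discard the nonnegative derivative terms. This gives

$$
\gamma(e\circ\zeta')-\gamma(u\circ\zeta')\ge2\,\mathbb E(\partial_e\rho^0)^2=2\|\Delta\times_ke^\top\|^2 .
$$

On the other hand, $\|\mathcal Y[x]\|^2=\delta^2\sum_{\zeta'}\|P_{U_{d-1}}Z(x\circ\zeta')\|^2$. Insert (10) for $e$ and (11) for $u$ into Lemma 3, and divide by $\delta^2R'R^{d-3}$. We obtain $\|\Delta\times_ke^\top\|^2\lesssim\Lambda^{-2}$. By (14),

$$
\|\Delta\times_kP_{U_k}^\perp\|^2\lesssim r/\Lambda^2\qquad(k\le d-2). \tag{16}
$$

**Step 3: the remaining blocks.** For $B\subseteq\{1,\dots,d-1\}$, let

$$
\Delta^B=\Delta\times_{k\in B}P_{U_k}^\perp\times_{k\notin B,\,k<d}P_{U_k}.
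$$

These blocks are orthogonal and sum to $\Delta$. The normal equations, (6) and Lemma 2 give $\|\Delta^\emptyset\|=\tilde O(\delta)$.

Let $k<d$. Since $\mathcal Y[u]=\mathcal E[u]$, (9) and Lemma 3 give $\|\mathcal Y[e]\|=\tilde O(\delta)$. Since $\mathcal X[e]=0$, we have $\Delta[e]=\mathcal Y[e]-\mathcal E[e]+\mathcal H[e]$, which has norm $\tilde O(\delta)$. Applying (14) to $\Delta\times_{j\ne k,\,j<d}P_{U_j}$ yields

$$
\|\Delta^{\{k\}}\|\le\tilde O(\delta)+1/\Lambda .
$$

Every $B$ with $|B|\ge2$ contains an index $k\le d-2$, so (16) applies to it. Altogether,

$$
\|\mathcal X-\mathcal X^*\|^2=\|\Delta\|^2+\eta^2\lesssim r/\Lambda^2\le1/\Lambda . \tag{17}
$$

**Step 4: the rate.** Since $\|\Delta\|^2+\sigma^2=1$, (17) forces $\sigma^2\ge1/2$. If $\sigma=0$, this is a contradiction, so in that case $\nu=0$ and $\mathcal X=\mathcal X^*$.

Otherwise $\underline\lambda^2\ge r\sigma^2/\Lambda\ge r/(2\Lambda)$. By (17),

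$$
\|P_{U_k}^\perp P_k\|_{\rm op}\le\frac{\|\mathcal X^*\times_kP_{U_k}^\perp\|}{\underline\lambda}\le\frac{\|\mathcal X^*-\mathcal X\|}{\underline\lambda}\lesssim\Lambda^{-1/2}.
$$

As $\Delta\in S_1\otimes\cdots\otimes S_d$, every block with $B\ne\emptyset$ has norm $O(\Lambda^{-1/2})\|\Delta\|$. Hence $\|\Delta\|\le2\|\Delta^\emptyset\|=\tilde O(\delta)$. Together with Lemma 2 and $\sigma^2\ge1/2$, this is (4). ∎

### A.2 Proof of Theorem 2

**Part 1.** The update is the map

$$
\Psi(U)=\mathrm{Exp}_U\big(-(J^*J+\mu I)^{-1}\operatorname{grad}f(U)\big).
$$

The manifold $\mathbb G$ is compact, and $\Psi$ tends to the identity in $C^1$ as $\mu\to\infty$. So for large $\mu$, the differential $D\Psi$ is invertible everywhere. For large $\mu$, Taylor's formula also gives

$$
f(U^{t+1})\le f(U^t)-\tfrac\mu2\|\xi^t\|^2,\qquad\|\operatorname{grad}f(U^{t+1})\|\le2\mu\|\xi^t\|.
$$

Identifying subspaces with their projections makes $f$ semialgebraic. A bounded sequence satisfying these two inequalities for a continuous semialgebraic function converges to a critical point (Attouch et al., 2013, Theorem 2.9).

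At a critical point, $D\Psi=I-(J^*J+\mu I)^{-1}\operatorname{Hess}f$. This operator has an eigenvalue greater than one unless $\operatorname{Hess}f\succeq0$. For a $C^1$ map with everywhere invertible differential, the starting points whose orbits converge to such unstable fixed points form a null set (Lee et al., 2019, Theorem 2). Theorem 1 applies to every other limit.

**Part 2.** By Lemma 1(4), for every $U$,

$$
\|\mathcal X_U-\mathcal X^*\|^2+\sigma^2\lesssim f(U). \tag{18}
$$

We may therefore assume $f=f(U)>0$. Suppose $\|\xi\|_U^2\le f$, and put

$$
U(t)=\mathrm{Exp}_U(t\xi),\qquad\mathcal X(t)=\mathcal X_U\times_{k<d}e^{t(\xi_k-\xi_k^\top)} .
$$

We have $\|\xi\|\le1$ and $\mathcal X_U\times_k\xi_k^\top=0$. So for $|t|\le1$, the tensor $\mathcal X(t)-\mathcal X_U$ and its first three derivatives have norm $O(\sqrt f)$. Moreover,

$$
\varphi(U(t))=n^{-1/2}\,\Pi(t)\operatorname{diag}\big(\chi_i(U(t))\big)\big(y-\mathscr A\mathcal X(t)\big), \tag{19}
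$$

where $\Pi(t)$ projects orthogonally to the range of the weighted design on $\mathbb X_{U(t)}$. The Gram operator of that design is at least $I/2$. By Lemma 1(1), the first three derivatives of $\Pi$ and of the $\chi_i$ are at most $n^C$. With (18), it follows that $\varphi(U(t))$ and its first three derivatives have norm at most $n^C\sqrt f$.

Put $|\xi|^2=\|J\xi\|^2+f\|\xi\|^2$. We have just shown that $|\xi|\le n^C\|\xi\|_U$. For the converse, differentiate (19) at $t=0$. The terms involving $\dot\Pi$ and $\dot\chi_i$ have norm at most $n^C\sqrt f\|\xi\|$. The remaining term has squared norm

$$
\min_{\mathcal T\in\mathbb X_U}\|\mathscr A(\dot{\mathcal X}-\mathcal T)\|_w^2\gtrsim\|\dot{\mathcal X}\|^2=\sum_{k<d}\|\mathcal X_U\times_k\xi_k\|^2,
$$

by Lemma 1(4) and $\dot{\mathcal X}\perp\mathbb X_U$. Hence $\|\xi\|_U\le n^C|\xi|$.

Consequently $|f''(\xi)|\le n^C|\xi|^2$, and the quadratic model has error at most $n^C\theta^6f$ on the trust region. Each step that is taken therefore multiplies $f$ by at most $1-\theta^5/2$. Before the algorithm stops, the claim follows from (18) and $f(U^0)\le\|y\|^2/(2n)$.

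When it stops, test the model at $\pm\xi$ with $|\xi|=\theta^2\sqrt f$. This gives

$$
f''(\xi)\ge-2\theta|\xi|^2,\qquad |f'(\xi)|\le n^C\theta^2\sqrt f\,|\xi| .
$$

Since $\delta^2\ge1/n$, the point is near-critical for $C_1$ large, and Theorem 1 applies. ∎

### A.3 Proof of Theorem 3

We compare the loss with one that contains no signal. All near-minimizers of the latter will be almost orthogonal to $\mathcal X^*$, and in that region the two losses nearly coincide.

By rotation invariance, we may take $\mathcal X^*=u_1\circ\cdots\circ u_d$ with independent uniform unit vectors $u_k$. Let $g\sim N(0,I_n)$ be independent, and put $\tilde{\mathcal A}_i=\mathcal A_i+(g_i-y_i)\mathcal X^*$. Then $y$ and $\tilde{\mathscr A}$ are standard Gaussian, and $y,\tilde{\mathscr A},\mathcal X^*$ are independent. Also,

$$
\mathscr A\mathcal X=\tilde{\mathscr A}\mathcal X+\langle\mathcal X,\mathcal X^*\rangle(y-g). \tag{20}
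$$

Put $\mathcal G=n^{-1}\sum_iy_i\tilde{\mathcal A}_i$ and $\ell(\mathcal X)=\|y-\tilde{\mathscr A}\mathcal X\|^2$. The unit tensors in $\bigcup_U\mathbb X_U$ have $\epsilon$-entropy $\tilde O(p)\log(C/\epsilon)$ (Rauhut et al., 2017). Gaussian and $\chi^2$ tail bounds on nets therefore give an event $\Omega$, depending only on $(y,\tilde{\mathscr A})$ and of probability at least $1-e^{-cp}$, on which the following hold.

- We have $n/2\le\|y\|^2\le2n$.
- For all $\mathcal T\in\bigcup_U\mathbb X_U$, we have $\|\tilde{\mathscr A}\mathcal T\|^2=n(1+\tilde O(\delta))\|\mathcal T\|^2$ and $\langle\mathcal G,\mathcal T\rangle=\tilde O(\delta)\|\mathcal T\|$.
- For all $U$, all $k<d$ and all unit vectors $x_j$, we have $\|\mathcal G\times_kP_{U_k}^\perp\times_{j\ne k,\,j<d}x_j^\top\|^2\ge p^2/(4n)$.

Choose $b=\Lambda^C\delta$ so that, on $\Omega$, $\ell(\mathcal X)>\ell(0)+1$ whenever $\|\mathcal X\|\ge b$. Let $M$ be the minimum of $\ell$ over pairs $(U,\mathcal X)$ with $\mathcal X\in\mathbb X_U$ and $\|\mathcal X\|\le b$. Let $\mathbb S$ be the set of such pairs with $\ell\le M+1$.

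**Near-minimizers are nondegenerate.** Work on $\Omega$. Let $(U,\mathcal X)\in\mathbb S$ and let $u\in U_k$ be a unit vector. Fix unit vectors $x_j\in U_j$ for $j\ne k$. By the third property, there is a unit $e\perp U_k$ such that contracting $\mathcal G$ with $e$ and the $x_j$ gives a vector $v$ with $\|v\|\ge\delta/2$.

Replace $u$ by $e$ in $U_k$. In $\mathcal X$, replace the slice along $u$ by the outer product of $e$, the $x_j$ and $v$. This changes $\ell/n$ by at most

$$
\tilde O(\delta)\|\mathcal X\times_ku^\top\|-\delta^2/4+\tilde O(\delta^3).
$$

The change is at least $-1/n$, so

$$
\|\mathcal X\times_ku^\top\|\ge\delta/\Lambda^C. \tag{21}
$$

**Near-minimizers have small Gaussian width.** We use the Gaussian interpolation familiar from the study of disorder chaos (Chatterjee, 2014). Let $\mathscr A'$ be an independent copy of $\tilde{\mathscr A}$, let $s=p^{-1/2}$, and put $\mathscr A_s=\sqrt{1-s^2}\,\tilde{\mathscr A}+s\mathscr A'$. With $\rho=y-\tilde{\mathscr A}\mathcal X$,

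$$
\|y-\mathscr A_s\mathcal X\|^2\le\ell(\mathcal X)-2s\langle\rho,\mathscr A'\mathcal X\rangle+2s^2\big(|\langle\rho,\tilde{\mathscr A}\mathcal X\rangle|+\|\tilde{\mathscr A}\mathcal X\|^2+\|\mathscr A'\mathcal X\|^2\big).
$$

By the entropy bound, the supremum of the bracket over model tensors with $\|\mathcal X\|\le b$ has mean $\tilde O(p)$. The minimum of the left side over these tensors has the same law as $M$. Taking expectations gives

$$
\mathbb E\sup_{\mathbb S}\langle\rho,\mathscr A'\mathcal X\rangle\le\frac1{2s}+\tilde O(sp)=\tilde O(\sqrt p).
$$

Given $(y,\tilde{\mathscr A})$, the supremum has nonnegative mean, so the bound persists after restriction to $\Omega$.

Condition further on the standard Gaussian tensor $\mathcal G'=\sum_iy_i\mathcal A_i'/\|y\|$. By Jensen's inequality, the same bound holds for $\sup_{\mathbb S}\alpha\langle\mathcal G',\mathcal X\rangle$, where $\alpha=\langle\rho,y\rangle/\|y\|$. On $\Omega$ we have $\alpha\asymp\sqrt n$. Thus, on $\Omega$, the set $\{\alpha\mathcal X/\sqrt n:(U,\mathcal X)\in\mathbb S\}$ has radius $\tilde O(\delta)$ and expected Gaussian width $\tilde O(\delta)$.

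For a standard Gaussian vector $h$, the process $\mathcal T\mapsto\|\mathcal T\times_kh^\top\|$ has sub-Gaussian increments in $\|\cdot\|$. By Talagrand's comparison inequality, its expected supremum over a set is at most a constant times the Gaussian width plus the radius (Vershynin, 2018, Section 8.6). Since $u_k$ is independent of $\mathbb S$,

$$
\mathbb E\Big[1_\Omega\sup_{\mathbb S}\|\mathcal X\times_ku_k^\top\|\Big]=\tilde O(\delta/\sqrt p),\qquad k=1,\dots,d.
$$

**A local minimum exists.** Take $\omega=\Lambda^C/\sqrt p$ with $C$ large. By Markov's inequality and (21), with probability at least $1-1/(2\Lambda)$ every point of $\mathbb S$ satisfies strictly all the constraints of the compact set

$$
\mathbb K=\big\{(U,\mathcal X):\mathcal X\in\mathbb X_U,\ \|\mathcal X\|\le b,\ \|P_{U_k}u_k\|\le\omega\ (k<d),\ \|\mathcal X\times_du_d^\top\|\le\omega b\big\}.
$$

On $\mathbb K$ we have $|\langle\mathcal X,\mathcal X^*\rangle|\le\omega^db$. Outside an event of probability $e^{-cp}$, we also have $\|y-g\|\lesssim\sqrt n$, and $\mathscr A$ is injective on every $\mathbb X_U$. By (20), the true loss $\|y-\mathscr A\mathcal X\|^2$ then differs from $\ell$ on $\mathbb K$ by

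$$
O(n\omega^db)=\tilde O\big(\sqrt{n/p^{d-1}}\big)\le1/3 .
$$

A minimizer of the true loss over $\mathbb K$ therefore lies in $\mathbb S$, and so it is an unconstrained local minimizer in $(U,\mathcal X)$. Convexity in $\mathcal X$ gives $\mathcal X=\mathcal X_U$. Since $U\mapsto\mathcal X_U$ is continuous, $U$ is a local minimizer of $f$, and $\|\mathcal X_U\|\le b$. ∎

## Appendix B. Additional Proofs and Lemmas

We use a standard bound. For $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

**Proof of Lemma 1.** Part 1 follows from Gaussian concentration and a union bound. For part 2, apply the singular value bound with $t=2\sqrt{p\log n}$ to each of the at most $n^p$ sets of $p$ indices.

For part 3, the summands are bounded by $\Lambda^m$. Apply Hoeffding's inequality on a product of $n^{-2}$-nets, which has $e^{O(p\Lambda)}$ points. Extend the bound to all vectors using part 1 and the Lipschitz property of clipping. Removing the clipping from the expectation costs $O(e^{-\Lambda^2/4})$.

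For part 4, normalize $\|\mathcal T\|^2+t^2=1$. By hypercontractivity and the Paley–Zygmund inequality, $\min\{1,(\langle\mathcal A_i,\mathcal T\rangle+t\varepsilon_i)^2\}$ has mean at least $c$. Apply Hoeffding's inequality on an $n^{-d}$-net, which has $e^{\tilde O(p)}$ points, and extend using part 1. Deleting $p$ terms changes the average by at most $\delta^2$. ∎

**Lemma 5 (The Edge of the Spectrum).** *Let $N=R^{d-2}$, $N_0=(R-r)^{d-2}$ and $p'=p-r$. Let $G_0,\dots,G_N$ be $p'\times p'$ matrices such that the vectors $(G_0[s,t],\dots,G_N[s,t])$ are i.i.d. $N(0,\Gamma/p')$. Suppose that $\|\Gamma\|_{\rm op}\lesssim1$, and that the restriction of $\Gamma$ to the indices $1,\dots,N$ has the form $I_{N_0}\oplus\Gamma'$. Put $Q(v)=\sum_{l=1}^N\|G_l^\top v\|^2$. With probability at least $3/4$, there is a number $q\lesssim N$ such that:*

- *(a) $Q(v)\ge q$ for all unit vectors $v$ in some subspace of dimension at least $p'/\Lambda^{19}$;*
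- *(b) every unit vector $v$ with $Q(v)\ge q-\Lambda$ has $\|G_0^\top v\|^2=\Gamma_{00}+O(\Lambda^{-2})$.*

**Proof.** Put $\kappa=\Lambda^{-9}$, $\beta=\Lambda^{-4}$ and $M=N_0-1$. Then $N-M\le\kappa^2N$ and $\Lambda\le\kappa\sqrt N$. Each probabilistic estimate below holds with probability at least $0.99$.

An orthogonal change of $G_1,\dots,G_{N_0}$ preserves $Q$. So we may assume that $\bar G=[G_1,\dots,G_M]$ is independent of $G_0$.

For a fixed unit $v$, the variable $p'\sum_{l>M}\|G_l^\top v\|^2$ is a sum of $(N-M)p'$ independent $\chi^2_1$ variables with bounded weights. Bernstein's inequality on a $1/4$-net gives a constant $0\le q_1\lesssim N$ such that

$$
Q(v)=\|\bar G^\top v\|^2+q_1+O(\kappa\sqrt N)\qquad\text{for all unit }v. \tag{22}
$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\bar G$. Put $\bar s=\sqrt M+1$, $j=\lceil\beta p'\rceil$ and $j'=\lceil p'/\Lambda^{19}\rceil$. We claim that

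$$
s_1\le\bar s+\kappa,\qquad s_{j+1}\le\bar s-\beta/3,\qquad s_{j'}\ge\bar s-5\kappa. \tag{23}
$$

The first bound is the standard one. For the second, $s_{j+1}$ is at most the norm of $\bar G$ with its first $j$ rows deleted, and this norm is at most $\sqrt M+\sqrt{1-\beta}+\kappa$.

For the third, we use the bidiagonal model of Silverstein (1985). The singular values of $\bar G$ have the same law as those of a lower bidiagonal matrix $B$, where $p'B_{ii}^2$ and $p'B_{i+1,i}^2$ are independent $\chi^2$ variables with $Mp'-i+1$ and $p'-i$ degrees of freedom, and all entries are nonnegative. By concentration, $B_{ii}\ge\sqrt M-2\kappa$ and $B_{i+1,i}\ge1-2\kappa$ for all $i\le\kappa p'$.

Among these indices, choose $j'$ intervals of length $1/\kappa$ separated by gaps. The normalized indicator $v$ of each interval satisfies $\|Bv\|\ge v^\top Bv\ge\bar s-5\kappa$. The vectors $Bv$ have disjoint supports, so (23) follows.

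Set $q=(\bar s-5\kappa)^2+q_1-C\kappa\sqrt N$. By (22) and (23), statement (a) holds on the span of the top $j'$ left singular vectors.

For (b), write $v=v_1+v_2$, where $v_1$ is the projection onto the span of the top $j$ left singular vectors. By (22) and (23),

$$
\bar s^2-C\kappa\sqrt N\le\|\bar G^\top v\|^2\le\bar s^2+C\kappa\sqrt N-c\beta\sqrt N\|v_2\|^2 .
$$

Hence $\|v_2\|^2\lesssim\kappa/\beta=\Lambda^{-5}$. The span of the top $j$ singular vectors is independent of $G_0$. So $G_0^\top$ has all its singular values on this span equal to $\sqrt{\Gamma_{00}}(1+O(\sqrt\beta))$. Since also $\|G_0\|_{\rm op}\lesssim1$, statement (b) follows. ∎

We now transfer Lemma 5 to the data. Fix $p'$-dimensional subspaces $V\subseteq S_{d-1}^\perp$ and $V'\subseteq S_d^\perp$, and identify each with $\mathbb R^{p'}$. Put $b_i=P_Va_{i,d-1}$ and $c_i=P_{V'}a_{id}$.

A *parameter* consists of:

- a pair $(\Delta,\sigma)$ with $\Delta\in S_1\otimes\cdots\otimes S_d$ and $\|\Delta\|^2+\sigma^2=1$;
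- for each $k\le d-2$, an orthonormal $R$-tuple whose first $R-r$ members are orthogonal to $S_k$;
- a product $\zeta_0$ of $d-2$ unit vectors.

Let $\zeta_1,\dots,\zeta_N$ be the products formed from the tuples, and write $\zeta_l=x_{l1}\circ\cdots\circ x_{l,d-2}$. Define

$$
h_{il}=(\langle\mathcal A_i,\Delta\rangle+\sigma\varepsilon_i)\prod_{k\le d-2}\mathrm{cl}\langle a_{ik},x_{lk}\rangle,\qquad\bar Z_l=(np)^{-1/2}\sum_ih_{il}\,b_ic_i^\top .
$$

**Lemma 6 (Uniform Gaussian Comparison).** *Except with probability $n^{-11}$, the following holds on the event of Lemma 1. For every parameter, there are a number $q\lesssim N$ and subspaces $W_0\subseteq W\subseteq V$, with $\operatorname{codim}W\lesssim NR\Lambda$ and $\dim W_0\ge p/(2\Lambda^{19})$, such that for unit vectors $v$:*

- *(a) if $v\in W_0$, then $\sum_{l\ge1}\|\bar Z_l^\top v\|^2\ge q-C$;*
- *(b) if $v\in W$ and $\sum_{l\ge1}\|\bar Z_l^\top v\|^2\ge q-\Lambda/2$, then $\|\bar Z_0^\top v\|^2=\gamma(\zeta_0)+O(\Lambda^{-2})$.*

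**Proof.** Fix a parameter, and define

$$
\Gamma_{ll'}=\mathbb E\Big[(\rho^0)^2\prod_{k\le d-2}\langle a_k,x_{lk}\rangle\langle a_k,x_{l'k}\rangle\Big].
$$

Then $\Gamma_{00}=\gamma(\zeta_0)$, and $\|\Gamma\|_{\rm op}\lesssim1$ by hypercontractivity. If every factor of $\zeta_l$ is orthogonal to its $S_k$, conditioning on $a_0$ and the $P_ka_k$ gives $\Gamma_{ll'}=\langle\zeta_l,\zeta_{l'}\rangle$. So, after reordering, $\Gamma$ satisfies the hypotheses of Lemma 5.

Let $K$ be the $(N+1)p'\times n$ matrix with columns $n^{-1/2}(h_{i0},\dots,h_{iN})^\top\otimes b_i$. It is independent of the $c_i$. Write $K=(KK^\top)^{1/2}O$, where $O$ has orthonormal rows. Stacking the $\bar Z_l$ vertically gives

$$
\bar Z=p^{-1/2}(KK^\top)^{1/2}\,\Xi,\qquad\Xi=O\,[c_1,\dots,c_n]^\top,
$$

and $\Xi$ is a standard Gaussian matrix. Lemma 1(2)–(3), applied as in (5) to each block of $KK^\top$, gives $\|KK^\top-\Gamma\otimes I\|_{\rm op}=\tilde O(\delta)$ for all parameters simultaneously. The square roots of these matrices therefore differ by $\tilde O(\delta^{1/2})$.

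Consider the matrices $\Xi'$ with $\|\Xi'\|_{\rm op}\le C\sqrt{Np}$ for which $G=p'^{-1/2}(\Gamma^{1/2}\otimes I)\Xi'$ satisfies the conclusion of Lemma 5. They form a set of Gaussian measure at least $1/2$. By Gaussian isoperimetry, $\Xi$ lies within Frobenius distance $t$ of this set with probability at least $1-e^{-t^2/2}$.

The parameter set contains an $n^{-3}$-net with $e^{O(pR\Lambda)}$ points. Take $t^2=CpR\Lambda$ and a union bound over this net. Moving a parameter to its nearest net point changes $\bar Z$ and $\Gamma_{00}$ by $\tilde O(1/n)$.

Thus, for every parameter, there is a $G$ satisfying the conclusion of Lemma 5 such that

$$
\bar Z_l=G_l+E_l+E_l',\qquad\|E_l\|_{\rm op}=\tilde O(\delta^{1/2}+1/p),\qquad\sum_l\|E_l'\|^2\lesssim R\Lambda .
$$

The matrix $[E_0',\dots,E_N']$ has $O(NR\Lambda)$ singular values larger than $N^{-1/2}$. Let $W$ be the orthogonal complement of the corresponding left singular vectors. For unit $v\in W$,

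$$
\sum_{l=0}^N\|(\bar Z_l-G_l)^\top v\|^2\lesssim1/N .
$$

Since $q\lesssim N$, an error of $O(N^{-1/2})$ in a norm changes a squared norm at level $q$ by $O(1)$. Let $W_0$ be the intersection of $W$ with the subspace in Lemma 5(a). Both claims now follow from Lemma 5. ∎
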